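\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The Size of a Selfie: How Large Must a Network Be to Boost Itself?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SelfieBoost improves one network instead of building an ensemble, but
the guarantee that its next step exists requires the network to grow.
We determine the smallest fixed size at which a class of networks
always contains a next step. For labels given by a ReLU network with
$s$ neurons, edge $\rho$, and target error $\epsilon$, this size is
\[
\Theta\left( s\,\frac{\log(1/\epsilon)}{\log(1/\rho)}
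 + s\,\log\log(3+\rho/\epsilon) \right) .
\]
With a constant edge, the single network must therefore be as large as
AdaBoost's ensemble, whatever its depth, and even for linearly
separable data.
\end{abstract}

\section{Introduction}

Boosting uses an optimizer of constant accuracy to reach training error
$\epsilon$ in $O(\log(1/\epsilon))$ rounds. When AdaBoost \cite{FS} is
applied to networks with $s$ neurons (e.g.\ \cite{SB}), the price is a
predictor with $O(s\log(1/\epsilon))$ neurons. SelfieBoost
\cite{selfie} was proposed in order to avoid this price. It keeps one
network, and repeatedly replaces it by a network that has an edge $\rho$
over it and whose predictions differ from the old ones by at most $1$.

Such a replacement need not exist in a given class of networks. The
existence argument in \cite{selfie} attaches a copy of the target
network at every iteration, which can add order of
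$s\log(1/\epsilon)/\rho$ neurons in total. A closing remark there
suggests that growth may be unnecessary if the network is much larger
than the target from the start. How much larger? The difficulty is that
an inexact optimizer can fill all the available room with imperfect
copies of the target, and the bound on the change in predictions
forbids discarding them at once.

Later boosting methods for networks still output an ensemble \cite{SW}
or add a block in every round \cite{HALS}, and ensembles are compared
with single networks of equal size in \cite{RJC}. The closest work on
the need for extra room concerns particular models or algorithms.
Two-layer networks have spurious local minima in parameter space
\cite{SaSh}. A width polylogarithmic in the sample size suffices for
gradient descent under a kernel margin assumption \cite{JT,MOSW}, but
the corresponding logarithmic lower bounds in \cite{MOSW} apply only to
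the network linearized at a random initialization. In sparse
optimization, \cite{LB,AS} study how far a sparsity constraint must be
relaxed so that thresholding or local search is not trapped. We know of
no earlier lower bound that covers every architecture and every way of
constraining its weights.

We prove such a bound, together with a construction that matches it for
all edges and accuracies (Theorem~\ref{thm:main}). Up to constants, the
network must be larger than the target by the following factor.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|cccc}
edge $\rho$ & constant & $\log^{-c}(1/\epsilon)$ &
 $\epsilon^{c}$, $0<c<1$ & $O(\epsilon)$ \\ \hline
factor & $\log(1/\epsilon)$ &
 $\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$ &
 $\log\log(1/\epsilon)$ & $1$
\end{tabular}
\end{center}
Thus a guarantee of AdaBoost's edge costs AdaBoost's size. A
polynomially small edge makes the factor exponentially smaller, but
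the factor is bounded only when the edge is $O(\epsilon)$.

\section{The Trap-Free Architectures}

A network is feed-forward, each hidden neuron applies the ReLU to an
affine function of the inputs and of earlier neurons, and the output
neuron is affine. Its size is the number of neurons. A training set
$(x_1,y_1),\ldots,(x_m,y_m)$ in $\reals^d\times\{\pm1\}$, with
repetitions allowed, is \emph{$s$-realizable} if some network $f^*$ of
size at most $s$ has $y_if^*(x_i)\ge1$ for all $i$. Write
\[
Z(f)=\frac1m\sum_i e^{-y_if(x_i)},\qquad
\err(f)=\frac1m\,|\{i:y_if(x_i)\le0\}|\le Z(f).
\]
Throughout, $0<\rho\le1/5$ and $0<\epsilon\le1/10$.

Given the current network $f$ and a candidate $g$, let
$D_i\propto e^{-y_if(x_i)}$ and $u_i=y_i(g(x_i)-f(x_i))$. SelfieBoost
accepts $g$ if
\begin{equation}\label{eq:test}
\max_i|u_i|\le1 \quad\text{and}\quad \E_D[u-u^2/2]>\rho .
\end{equation}
The purpose of this test is to certify that
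\begin{equation}\label{eq:step}
\max_i|u_i|\le1 \quad\text{and}\quad Z(g)\le e^{-\rho}Z(f).
\end{equation}
We call $g$ a \emph{$\rho$-step} from $f$ if \eqref{eq:step} holds.
Our lower bounds concern $\rho$-steps, so they apply to any test that
certifies \eqref{eq:step}. A candidate passing \eqref{eq:test} with
$\rho>1/32$ is a $(\rho-1/32)$-step.\footnote{The analysis in
\cite{selfie} claims this with no loss in $\rho$, but some loss is
needed. If $u=-1$ with weight $1/6$ and $u=0.4$ with weight $5/6$, then
$\E_D[u-u^2/2]=1/60$, while $Z(g)/Z(f)=\E_De^{-u}>1.01$. For our claim,
let $G(u)=e^{-u}+\frac98(u-u^2/2)$. Since $G'$ is concave and
$G'(0.4)>0>G'(1)$, the maximum of $G$ on $[-1,1]$ is at $-1$ or at a
root $u_0>0.4$ of $G'$, where $G=\frac98(1-u_0^2/2)$. Both values are
below $1.035$, so $\E_De^{-u}\le1.035-\frac98\rho\le1-(\rho-1/32)$.}
The steps we construct satisfy both \eqref{eq:test} and
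\eqref{eq:step}.

Let $\cF$ be a class of functions containing $0$. A function $f\in\cF$
is a \emph{trap} for a training set if $Z(f)\le1$,
$\err(f)>\epsilon$, and $\cF$ contains no $\rho$-step from $f$. The
condition $Z(f)\le1$ is the one that \cite{selfie} places on the
initial network. The class is \emph{trap-free} if no $s$-realizable
training set has a trap. In such a class, boosting reaches error
$\epsilon$ within $\lceil\log(1/\epsilon)/\rho\rceil$ iterations,
whichever $\rho$-steps the optimizer returns. Let
$W(s,\rho,\epsilon)$ be the least $n$ such that, in every input
dimension, some class of networks of size at most $n$ is trap-free.

Our constructions are built from \emph{voters}. A voter is a network of
size at most $s$ with its output clipped to $[-1,1]$. It costs at most
$s+1$ hidden neurons, and the zero function is a voter.

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
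\begin{center}\textbf{\texttt{Committee}}$(k)$\end{center}
All networks $f=\frac12(v_1+\dots+v_k)$, where the $v_j$ are voters.

\begin{center}\textbf{\texttt{Ladder}}$(k,R)$\end{center}
\textbf{Rungs:} any positive integers $w_1,\ldots,w_q$ with sum $R$ and
$w_1+\dots+w_j\le w_{j+1}$ for all $j<q$

\textbf{Bonus:} $\beta=\sum_{j=1}^q(\gamma_1+\dots+\gamma_{w_j})$, where
$\gamma_w=100^w\rho$

\textbf{Network:} for any voters $v_0,\ldots,v_{q+k-1}$,
\[
f=\frac14\sum_{j=1}^q w_jv_j+\frac R4\sum_{j=q+1}^{q+k-1}v_j+\beta v_0
\]
\end{minipage}}
\end{center}

The committee makes progress by replacing one voter, as in the
replacement steps of sparse optimization \cite{SSZ,AS}. The ladder uses
fewer and heavier voters. A heavy voter cannot be replaced in one step,
so its weight is handed over gradually through the rungs. As in the
logarithmic method of Bentley and Saxe \cite{BS}, the partial sums of
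the rungs at least double, so there are at most $k+1+\log_2R$ voters. A
handover between two good voters may gain almost nothing. The bonus
makes it profitable to merge them, which frees a rung.

\section{Analysis}

Let $K=\log(3+\rho/\epsilon)$, so that $\log3\le K\le\log(1/\epsilon)$.
Let $r=\max\{1,\lfloor(s-1)/3\rfloor\}\ge s/6$. We state the main
result first, and derive it from three lemmas that are proved
afterwards.

\begin{theorem}\label{thm:main}
For all $s\ge1$, $0<\rho\le1/5$ and $0<\epsilon\le1/10$, with absolute
implied constants,
\[
W(s,\rho,\epsilon)=\Theta\left(s\,\frac{\log(1/\epsilon)}{\log(1/\rho)}
+s\log\log(3+\rho/\epsilon)\right).
\]
If steps are defined by \eqref{eq:test} instead of \eqref{eq:step}, the
least size is $\Theta(s\log(1/\epsilon))$ for each fixed
$\rho\in(1/32,1/5]$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:upper}. Use the committee
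if $\rho>e^{-10}$, and otherwise the ladder with
$R=\min\{\lceil K\rceil,\lfloor\log(1/\rho)/10\rfloor\}$. In both cases
there are $O(1+K/\log(1/\rho)+\log K)$ voters.

For the lower bound, take $n=W$ and a large dimension.
Lemma~\ref{lem:log} gives $n\ge r$ and
$n\ge r\log(1/(8\epsilon))/\log(17/\rho)$. Lemma~\ref{lem:loglog} gives
$n=\Omega(s\log K)$ unless $K=O(1)$, in which case $n\ge r$ suffices.
The last claim follows from the relation between \eqref{eq:test} and
\eqref{eq:step} noted above.
\end{proof}

We begin with the upper bound. A network has small error if, under its
own weights $D$, its average margin is close to the largest possible.

\begin{lemma}\label{lem:margin}
Let $M>0$. If $y_if(x_i)\le M$ for all $i$ and $\E_D[M-yf]\le\eta M$,
then $\err(f)\le\eta\,e^{-(1-\eta)M}$.
\end{lemma}
\begin{proof}
Put $X=M-yf\ge0$, so that $D_i=e^{X_i}\,\E_D[e^{-X}]/m$. A mistake has
$X_i\ge M$, and hence $D_i\ge e^{(1-\eta)M}/m$ by Jensen's inequality.
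By Markov's inequality the mistakes have total weight at most $\eta$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\cF$ be \texttt{Committee}$(14+\lceil10K\rceil)$, or
\texttt{Ladder}$(72+\lceil8K/R\rceil,R)$ for an integer
$1\le R\le\log(1/\rho)/10$. On an $s$-realizable training set, for
every $f\in\cF$ with $\err(f)>\epsilon$ some $g\in\cF$ satisfies both
\eqref{eq:test} and \eqref{eq:step}.
\end{lemma}
\begin{proof}
Let $\psi(u)=\min\{u/2,2u\}$, and call $\E_D\psi(u)$ the gain of a
move. On $[-1,1]$, both $u-u^2/2$ and $1-e^{-u}$ are at least
$\psi(u)$. So a move with $|u|\le1$ and gain above $\rho$ satisfies
both conditions. We assume that there is no such move and show that
$\err(f)\le\epsilon$. Let $v^*$ be the clipped target, so that $yv^*=1$
on the training set. Put $\ell_j=(1-yv_j)/2\in[0,1]$ and
$e_j=\E_D\ell_j$.

In the committee, replacing $v_j$ by $v^*$ gives $u=\ell_j$ and gain
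$e_j/2$. Hence $e_j\le2\rho$ for all $j$. Lemma~\ref{lem:margin} with
$M=k/2$ and $\eta=4\rho\le4/5$ gives
$\err(f)\le4\rho e^{-k/10}\le\rho e^{-K}\le\epsilon$.

In the ladder, the bound on $R$ gives $32\gamma_R\le\rho e^{9R}\le1/2$
and $\beta\le\gamma_1+\dots+\gamma_R\le2\gamma_R\le1/4$. The move
$j\to l$ transfers one unit from $w_j$ to $w_l$ and replaces $v_0$ by
$v^*$. We use $1\to2$ and $2\to1$ when $q\ge2$, and $1\to*$, where $*$
is a new rung with voter $v^*$ and $w_*=e_*=0$. After deleting an empty
rung and sorting the two rungs involved, each of these moves stays in
the class, because the two rungs keep their total weight. If $\beta'$
is the new bonus, then
\[
u=\tfrac12(\ell_j-\ell_l)+\beta'-\beta yv_0
\ \ge\ \tfrac12(\ell_j-\ell_l)+\gamma_{w_l+1}-\gamma_{w_j},
\qquad |u|\le1 .
\]
The function $\psi$ is increasing and $\psi(a-b)\ge a/2-2b$ for
$a,b\ge0$. Our assumption therefore gives
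\[
\tfrac14e_j+\tfrac12\gamma_{w_l+1}-e_l-2\gamma_{w_j}\le\rho .
\]
The move $1\to*$ shows that $e_1\le8\gamma_{w_1}$. If $q\ge2$, then
$w_1\le w_2$, and the move $2\to1$ shows that
$e_2\le4e_1+8\gamma_{w_2}\le40\gamma_{w_2}$. The move $1\to2$ then gives
$(50-40-2)\gamma_{w_2}\le\rho$, which is false. So $q=1$.

Now $v_1,\ldots,v_k$ have equal weights, and any of them can be
regarded as the voter on the rung. Thus $e_j\le8\gamma_R$ for
$1\le j\le k$. With $M=kR/4+\beta$,
\[
\E_D[M-yf]=\frac R2\sum_{j=1}^ke_j+2\beta e_0
\le4kR\gamma_R+4\gamma_R\le32\gamma_RM .
\]
Lemma~\ref{lem:margin} gives
$\err(f)\le\rho e^{9R-kR/8}\le\rho e^{-K}\le\epsilon$.
\end{proof}

We turn to the lower bounds, which use only two properties of networks.
Say that a class $\cF\ni0$ of functions on $\reals^d$ is
\emph{$n$-narrow} if
\begin{itemize}
\item[(i)] every $f\in\cF$ is a function of at most $n$ linear forms of
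the input, and
\item[(ii)] the number of discontinuities of $\sign(f-t)\in\{-1,0,1\}$
along a line is bounded, uniformly over $f\in\cF$, $t\in\reals$ and all
lines.
\end{itemize}
Networks of size at most $n$ satisfy (i). They also satisfy (ii), since
they have at most $2^n$ linear pieces on any line.

Our targets are $\pm h_C$, where $h_C(x)=\prod_{b\in C}\sign(x_b)$ and
$|C|=r$. On finitely many points with nonzero coordinates, these labels
are $s$-realizable. For $r=1$ a linear function suffices. Otherwise,
$2r$ neurons count the positive coordinates in $C$, and $r+1$ more,
including the output, interpolate the parity of the count.

An \emph{$n$-junta} is a function on $\{\pm1\}^d$ that depends on at
most $n$ coordinates. One neuron can read all the coordinates, but we
show that a narrow network behaves like a junta once the coordinates
are randomly scaled. The first part of the proof adapts the isolation
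lemma of \cite{MVV}. For an integer $J$, let $\Lambda=4dJ$ and
\[
\Omega_J=\{\theta\Lambda^\sigma:\theta,\sigma\in[J]\}^d .
\]
For $a\in\Omega_J$ and $z\in\{\pm1\}^d$, write
$az=(a_1z_1,\ldots,a_dz_d)$ and $f_a(z)=f(az)$. Probabilities over $a$
refer to the uniform distribution on $\Omega_J$.

\begin{lemma}\label{lem:junta}
Let $\cF$ be $n$-narrow and let $\pi:\reals\to\reals$ be piecewise
constant with finitely many pieces. Then
\[
\lim_{J\to\infty}\ \sup_{f\in\cF}\
\Pr_a[\pi\circ f_a\text{ is not an $n$-junta}]=0 .
\]
\end{lemma}
\begin{proof}
We may assume that $f$ is not constant. Write $f(x)=\phi(Ux)$, where
$U$ has full row rank and at most $n$ rows. Write
$a_b=\theta_b\Lambda^{\sigma_b}$ and
$V=U\,\mathrm{diag}(\Lambda^{\sigma_b})$. Give each set
$A\subseteq[d]$ that indexes a column basis of $U$ the score
\[
\log_\Lambda|\det V_A|=\log_\Lambda|\det U_A|+\sum_{b\in A}\sigma_b .
\]
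Suppose the two best bases differ in score by less than $1$. Then for
some $b$, the best score of a basis containing $b$, minus the best
score of a basis avoiding $b$, lies in $[0,1)$. Given the other
exponents, this difference is $\sigma_b$ plus a constant. So with
probability at least $1-d/J$, one basis $A$ beats all others by at
least $1$.

Fix such a $\sigma$. By Cramer's rule, the entries of
$Y=V_A^{-1}V_{A^c}$ have magnitude at most $1/\Lambda$. With
$\xi_b=\theta_bz_b$ and $\varphi(\zeta)=\phi(V_A\zeta)$, we have
\[
f_a(z)=\varphi(\xi_A+Y\xi_{A^c}),\qquad
\|Y\xi_{A^c}\|_\infty\le dJ/\Lambda=1/4 .
\]
Up to scaling of the axes, $\varphi$ is a restriction of $f$. By (ii),
$\pi\circ\varphi$ has at most $H$ discontinuities on any line, where
$H$ depends only on $\cF$ and $\pi$.

Fix $z$ and $\theta_{A^c}$, and remove the shift $Y\xi_{A^c}$ one
coordinate at a time. When treating coordinate $b$, condition on
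everything but $\theta_b$, which fixes a line. The value of
$\pi\circ\varphi$ changes only if the integer $z_b\theta_b$ is within
$1/4$ of a discontinuity on this line, and this has probability at most
$H/J$. Hence, with probability at least $1-d2^dH/J$, we have
$\pi(f_a(z))=\pi(\varphi(\xi_A))$ for all $z$. The right-hand side
depends on $z$ only through $z_A$.
\end{proof}

The next lemma gives the first term of Theorem~\ref{thm:main}. Consider
many candidate targets that err independently with a small probability.
A step that would help if one candidate were perfect also helps on the
noisy data. A trap-free class can therefore fit the noisy data, and
doing so requires consulting many candidates. The proof also shows that
the trap can be reached from the zero network.

\begin{lemma}\label{lem:log}
Let $p=1/\lceil16/\rho\rceil$, $T=2\log(1/\epsilon)/\rho$,
$N=\lfloor12T^2/p\rfloor+1$ and $d\ge Nr$. Suppose that $\cF$ is
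$n$-narrow and $p^{\lfloor n/r\rfloor}>8\epsilon$. Then there are an
$s$-realizable training set and functions $0=f_0,f_1,\ldots,f_t$ in
$\cF$, each a $(\rho/2)$-step from its predecessor, such that $f_t$ is
a trap.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:junta}, choose $J$ so that for every $f\in\cF$,
$\sign\circ f_a$ is an $n$-junta for at least half of the $a$. Fix
disjoint blocks $C_1,\ldots,C_N$ of $r$ coordinates, and put
$h_j=h_{C_j}$. Define a distribution $P$ on pairs $(az,y)$ as follows.
Draw $a$ and $y$ uniformly. Let each block independently have parity
$-y$ with probability $p$ and parity $y$ otherwise. Draw $z$ uniformly
subject to these parities. Write $Z_P$ and $\err_P$ for the loss and
error under $P$.

Suppose $\sign\circ f_a$ depends only on $z_A$, where $|A|\le n$. At
most $\lfloor n/r\rfloor$ blocks are contained in $A$. Under either
label, they all have parity $+1$ with probability at least
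$p^{\lfloor n/r\rfloor}$. Given this event, the law of $z_A$ does not
depend on $y$, because a proper subset of a block is uniform whatever
the parity of the block. Every prediction is a mistake for at least one
label, so the error given $a$ is at least $p^{\lfloor n/r\rfloor}/2$.
Therefore
\begin{equation}\label{eq:floor}
Z_P(f)\ge\err_P(f)\ge p^{\lfloor n/r\rfloor}/4>2\epsilon
\qquad\text{for all } f\in\cF .
\end{equation}

Take a longest sequence $0=f_0,\ldots,f_t$ in $\cF$ such that
$|f_{\tau+1}-f_\tau|\le1$ on all the points $az$ and
$Z_P(f_{\tau+1})\le e^{-2\rho/3}Z_P(f_\tau)$. By \eqref{eq:floor},
$t\le T$. Let $Q_\tau\propto Pe^{-yf_\tau}$ for $\tau\le t$, and let
$Q_{t+1}$ be $P$ conditioned on the mistakes of $f_t$. Each of these
distributions has density at most $e^T/\epsilon\le e^{2T}$ with respect
to $P$.

For a given $\tau$, let $I=\{j:Q_\tau(h_j\ne y)>2p\}$, and let $S$ count
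the $j\in I$ with $h_j\ne y$. Jensen's inequality gives
\[
2^{2p|I|}\le\E_{Q_\tau}2^S\le e^{2T}\,\E_P2^S=e^{2T}(1+p)^{|I|},
\]
so $|I|\le6T/p$. Since $(t+2)\,6T/p<N$, there is a $j$ with
$Q_\tau(h_j\ne y)\le2p\le\rho/8$ for all $\tau\le t+1$.

Condition $P$ on $h_j=y$. The result has rational probabilities, so it
is the empirical distribution of a training set. This set is
$s$-realizable and contains every point $az$. On it,
$\err(f_t)\ge(1-2p)\,\err_P(f_t)>\epsilon$ and
\[
Z(f_\tau)=Z_P(f_\tau)\,Q_\tau(h_j=y)/(1-p).
\]
Hence $Z(f_{\tau+1})/Z(f_\tau)\le e^{-2\rho/3}/(1-\rho/8)\le
e^{-\rho/2}$. So the sequence consists of $(\rho/2)$-steps, and
$Z(f_t)\le1$.

Suppose $g\in\cF$ were a $\rho$-step from $f_t$, and let
$\eta=Q_t(h_j\ne y)\le\rho/8$. Then $|g-f_t|\le1$ on all the points
$az$, and
\[
\frac{Z_P(g)}{Z_P(f_t)}\le(1-\eta)e^{-\rho}+e\eta
\le e^{-\rho}\left(1+(e^{6/5}-1)\frac\rho8\right)\le e^{-2\rho/3}.
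\]
This would extend the longest sequence. So $f_t$ is a trap.
\end{proof}

When $\rho$ is polynomially small in $\epsilon$, the last lemma gives
only $\Omega(s)$. To obtain the second term we must follow a network
through many steps, and it could make its progress on a different small
part of $\Omega_J$ each time. We handle this by passing to a limit in
which the networks are exactly juntas. For a nonnegative measure $\mu$
on the cube and a target $h$, write
$Z_\mu(F)=\sum_z\mu(z)e^{-h(z)F(z)}$.

\begin{lemma}\label{lem:limit}
If $\cF$ is $n$-narrow and trap-free, there is a set $\cG\ni0$ of
$n$-juntas with the following property. Let $F\in\cG$, let $h=\pm h_C$
with $|C|=r$, and let $P$ be a distribution on the cube. Suppose that
$F=0$, or that $Z_P(F)<1$ and $P(hF<0)>\epsilon$. Then some $G\in\cG$
has $\|G-F\|_\infty\le1$ and $Z_P(G)\le e^{-\rho}Z_P(F)$.
\end{lemma}
\begin{proof}
Call a set $\mathcal N$ of real functions on the cube negligible if
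$\sup_{f\in\cF}\Pr_a[f_a\in\mathcal N]\to0$ as $J\to\infty$. Let $\cG$
consist of the functions that have no negligible neighborhood. This set
is closed and contains $0$. Finite unions of negligible sets are
negligible, so every compact set that is not negligible meets $\cG$.

Given $F\in\cG$, choose a piecewise constant $\pi$ that maps a
neighborhood of each value of $F$ to that value. Then $\pi\circ F'=F$
for all $F'$ near $F$. By Lemma~\ref{lem:junta}, $F$ is an $n$-junta.

The conditions on $P$ are open and $\cG$ is closed. By taking limits,
it is enough to treat a rational $P$ of full support, and to show for
all small $\delta>0$ that the compact set
\[
\mathcal K=\{G:\|G-F\|_\infty\le1+\delta,\
Z_P(G)\le e^{2\delta-\rho}Z_P(F)\}
\]
is not negligible. Since $F\in\cG$, there is $\kappa>0$ such that, for
infinitely many $J$, some $f\in\cF$ has $\|f_a-F\|_\infty\le\delta$ for
all $a$ in a set $\Omega'\subseteq\Omega_J$ of probability at least
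$\kappa$. If $F=0$, we take $f=0$.

Form a training set whose empirical distribution is that of
$(az,h(z))$, with $a$ uniform in $\Omega'$ and $z\sim P$ independent.
For small $\delta$ it has $Z(f)\le1$ and $\err(f)>\epsilon$, so there
is a $\rho$-step $g\in\cF$. Every $a\in\Omega'$ has
$\|g_a-F\|_\infty\le1+\delta$, and the average of $Z_P(g_a)$ over
$\Omega'$ is at most $e^{\delta-\rho}Z_P(F)$. By Markov's inequality,
$\Pr_a[g_a\in\mathcal K]\ge\kappa(1-e^{-\delta})$.
\end{proof}

We now force a function in $\cG$ to take a large value, and then teach
it one new target after another. Each lesson is stopped early enough
that little of what it learned before is erased.

\begin{lemma}\label{lem:loglog}
Suppose that $B=\frac12\log(\rho/(5\epsilon))\ge20$ and
$r\le n\le d-r$. If $\cF$ is $n$-narrow and trap-free, then
$n\ge(r/14)\log B$.
\end{lemma}
\begin{proof}
Take $\cG$ from Lemma~\ref{lem:limit}. Every $F\in\cG$ ignores some set
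$C$ of $r$ coordinates. Let $z^{(b)}$ denote $z$ with coordinate $b$
flipped.

\emph{Obtaining a large value.} A step from $0$ gives a nonzero
$F\in\cG$ with $\|F\|_\infty\le1$. Replacing $\cG$ by $-\cG$ if
necessary, we have $F(z^\circ)=-t<0$ at some point $z^\circ$. Suppose
$t<B/2$. Take a set $C$ that $F$ ignores, and $h=\pm h_C$ with
$h(z^\circ)=-1$. Let $P$ put mass $1-2\epsilon$ on $z^\circ$, and mass
$2\epsilon$ on a point obtained from it by flipping one coordinate of
$C$. Then $P(hF<0)=2\epsilon$ and
\[
Z_P(F)=(1-2\epsilon)e^{-t}+2\epsilon e^t
\le(1-2\epsilon)e^{-t}(1+\rho/2).
\]
Also $Z_P(F)<1$, because $1<e^t<(1-2\epsilon)/(2\epsilon)$. Since
$Z_P(G)\ge(1-2\epsilon)e^{G(z^\circ)}$, the function $G$ from
Lemma~\ref{lem:limit} has $-t-1\le G(z^\circ)\le-t-\rho/2$. Repeating
this, we obtain a function in $\cG$ with a value in $[-B/2-1,-B/2]$.

\emph{Adding coordinates.} Let $\bar F$ be $F$ clipped to $[-B,B]$.
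Call $b$ \emph{$\Delta$-active} for $F$ if
$|\bar F(z)-\bar F(z^{(b)})|\ge\Delta$ for some $z$. Suppose that
$F\in\cG$ has $A$ coordinates that are $\Delta$-active, and that for
some point $z^\circ$,
\begin{equation}\label{eq:phase}
F(z^\circ)\in[-B,-B/4],\qquad 8\log(128n/r)<\Delta\le B/4 .
\end{equation}
We claim that some $G\in\cG$ has at least $A+r/4$ coordinates that are
$(\Delta/8)$-active, and takes a value within $\Delta/2$ of
$F(z^\circ)$.

Take a set $C$ that $F$ ignores, and let $h=h_C$. Choose a witnessing
pair of points for each of the $A\le n$ active coordinates. We may
assume that these points and $z^\circ$ equal $+1$ on $C$. Let the
distribution $\nu$ give mass $1/(4n)$ to each endpoint of each pair,
and the remaining mass, which is at least $1/2$, to $z^\circ$. For $z$
in the support of $\nu$ and $b\in C$, put
\[
\mu(z)=\nu(z)\,e^{\min\{F(z),B\}},\qquad
\mu(z^{(b)})=\frac{\nu(z)}r\,e^{\min\{-F(z),B\}},
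\]
and let $\mu$ vanish elsewhere. Then $Z_\mu(F)\le2$. The total mass of
$\mu$ is at least $e^{B/4}/2>2$ and at most $2e^B$, and the share of
$z^\circ$ in it is at least $e^{-2B}/4>\epsilon$. So
Lemma~\ref{lem:limit}, with $P$ the normalization of $\mu$, applies to
every $G\in\cG$ with $Z_\mu(G)\le2$ and $G(z^\circ)<0$. Apply it
repeatedly, starting from $F$. Eventually $G(z^\circ)\ge0$, since
$Z_\mu(G)\ge\mu(z^\circ)$ until then.

Write $u=\bar G-\bar F$ and $\alpha=r/(32n)$. By \eqref{eq:phase},
$4e^{-\Delta/8}<\alpha$ and $\Delta>8$. Stop at the first $G$ with
\begin{equation}\label{eq:stop}
\nu(u\ge\Delta/4)\ge\alpha .
\end{equation}
There is one, because $G(z^\circ)\ge0$ implies $u(z^\circ)\ge B/4$.
Each step changes $u$ by at most $1$, so $\nu(u\ge3\Delta/8)<\alpha$.

Let $z$ be in the support of $\nu$. If $u(z)<0$, then
$G(z)\le\bar G(z)$ and $\bar F(z)=\min\{F(z),B\}$. So $z$ contributes
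at least $\nu(z)e^{-u(z)}$ to $Z_\mu(G)\le2$, and hence
$\nu(u\le-3\Delta/8)<\alpha$. The set $\{|u|\ge3\Delta/8\}$ thus has
$\nu$-measure less than $2\alpha$. It misses $z^\circ$, and it meets
fewer than $8n\alpha=r/4$ of the pairs. The coordinates of all other
pairs are $(\Delta/4)$-active for $G$.

In the same way, if $u(z^{(b)})>0$, then $z^{(b)}$ contributes at least
$\nu(z)e^{u(z^{(b)})}/r$. For at least half of the $b\in C$, the points
$z^{(b)}$ together contribute at most $4/r$, so that
\[
\nu\{z:u(z^{(b)})\ge\Delta/8\}\le4e^{-\Delta/8}<\alpha .
\]
For each such $b$, \eqref{eq:stop} provides a $z$ with
$u(z)-u(z^{(b)})\ge\Delta/8$. As $F$ ignores $b$, this coordinate is
$(\Delta/8)$-active for $G$ and was not active for $F$. We have gained
at least $r/2$ coordinates and lost at most $r/4$, which proves the
claim.

\emph{Conclusion.} Apply the claim with $\Delta_j=8^{-j}B/4$ for
$j=0,1,\ldots$, as long as $\Delta_j>8\log(128n/r)$. The tracked value
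moves by at most $\sum_j\Delta_j/2\le B/7$, so it remains in
$[-B,-B/4]$. Put $\lambda=n/r\ge1$. An $n$-junta has at most $n$ active
coordinates, so there are at most $4\lambda$ applications. Therefore
$\Delta_{\lfloor4\lambda\rfloor}\le8\log(128\lambda)$, and
$B\le32\cdot8^{4\lambda}\log(128\lambda)\le e^{14\lambda}$.
\end{proof}

The lower bounds count only the neurons that are connected to the
input. A deep network of any fixed size therefore cannot make up for a
first layer that is too narrow. They also hold for sigmoid and tanh
networks of bounded size, where (ii) follows from the o-minimality of
the real exponential field \cite{Wil}. For $s=1$, all the training sets
we used are linearly separable.

\paragraph{Remark:} Theorem~\ref{thm:main} concerns the existence of
steps in the worst case. Our constructions restrict the output weights
to a finite set, and we do not claim that SGD finds their steps. The
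lower bounds hold with or without restrictions on the weights, but they
use high dimension and large training sets whose coordinates have very
different scales. Smaller networks may suffice in fixed dimension or
under a geometric margin assumption.

\end{document}
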